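# When Does Non-Blocking Synchronization Break Stochastic Dual Coordinate Ascent?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-asynchronous stochastic dual coordinate ascent (SA-SDCA) repairs its primal vector by recomputing it in the background from dual variables that are still changing. We ask whether this repair is itself safe. It is not: for every fixed synchronization period, it makes the expected objective of a two-feature support vector machine grow exponentially, even when all coordinate updates are exact and never overlap. For $n$ examples and condition number $n\le\kappa\le n^{1+c}$, the shortest period that is safe for all smooth convex losses is $\Theta((\kappa/n)\log n)$ epochs. Least squares behaves differently: on every dataset, the period need only exceed the recomputation time by an absolute constant factor. Finally, randomizing the start and the read order of the recomputation restores the sequential rate for all smooth convex losses, with a period independent of $n$ and $\kappa$.

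## 1. INTRODUCTION

Large linear models are often trained by stochastic dual coordinate ascent (SDCA) [12]. Its iterations are cheap because it stores a primal vector next to the dual variables and updates both incrementally. In a parallel implementation the two can drift apart, and the method then stops short of the optimum.

Tran, Hosseini, Xiao, Finley and Bilenko [13] observed this drift and introduced SA-SDCA to remove it. A separate thread periodically reads the dual variables, rebuilds the primal vector, and overwrites the shared copy. The workers never pause. The evidence for this scheme in [13] is experimental, since the theorem there concerns the algorithm without synchronization.

Each overwrite discards the primal effect of every update made to a dual variable after that variable was read. The repair thus introduces an error, the workers react to it, and their reaction determines the next error. This paper asks when that feedback is stable. To isolate it, we take the workers to be perfect, so that without synchronization they would run sequential SDCA.

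First, we show that the feedback can multiply the error by a power of $n$ in every period, and we determine the safe period up to a constant factor. Second, we prove that quadratic losses are stable whenever recomputation occupies a small constant fraction of the time. Third, we give a randomized synchronization thread that works for every smooth convex loss and requires no change to the workers.

## 2. PRELIMINARIES

We minimize
$$P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2,$$
where $n\ge2$, $\|x_i\|\le1$, and each $\phi_i$ is nonnegative, convex and $(1/\gamma)$-smooth. Let $w^\star$ be the minimizer and $X$ the matrix with columns $x_i$. Put
$$\kappa=\frac1{\lambda\gamma},\qquad \mu=\frac n\kappa,\qquad \nu=\frac{n}{n+\kappa}.$$

### 2.1 Dual Objective and Offsets

We divide the dual variables of [13] by $\lambda n$, so that the primal-dual relation reads $w=X\alpha$. The functions $\psi_i(a)=\phi_i^*(-\lambda na)/(\lambda n)$ are $\mu$-strongly convex. An update of example $i$ is
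$$\delta_i=\arg\min_\delta\Big\{\psi_i(\alpha_i+\delta)+\tfrac12\|w+\delta x_i\|^2\Big\},\qquad \alpha_i\leftarrow\alpha_i+\delta_i,\quad w\leftarrow w+\delta_ix_i. \tag{1}$$
It preserves the *offset* $b=w-X\alpha$ and is an exact coordinate minimization of
$$F_b(\alpha)=\sum_i\psi_i(\alpha_i)+\tfrac12\|X\alpha+b\|^2 .$$
Write $\Delta_b(\alpha)=F_b(\alpha)-\min F_b$. The true dual suboptimality is $\lambda\Delta_0(\alpha)$. Unless stated otherwise, runs start at $\alpha=0$, $w=0$, and $\varepsilon_0=\Delta_0(0)$.

### 2.2 Timing Model

As in the asynchronous gossip model [1], each example has an independent Poisson clock of rate one. This is uniform sampling, with time measured in epochs.

**Definition 1.** A *schedule* with period $T$ and window $L$, where $1\le L\le T$, is a family of deterministic read times $t_{j,i}\in[jT-L,jT]$. The *uniform sweep* has $t_{j,i}=jT-L+iL/n$.

> **Algorithm 1: SA-SDCA with perfect workers**
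> 1. Whenever clock $i$ rings, perform (1) instantaneously.
> 2. At each time $jT$, $j\ge1$, replace $w$ by $\sum_i\alpha_i(t_{j,i})x_i$.

We write $w(jT)$ for the value after the overwrite. The offset during the following period is
$$b_j=\sum_i\big(\alpha_i(t_{j,i})-\alpha_i(jT)\big)x_i,\qquad b_0=0. \tag{2}$$
In [13], $m$ workers synchronize every $k$ parallel epochs, so $T=km$. If recomputation costs about one single-threaded pass, then $L\approx m$.

## 3. STABILITY OF SA-SDCA

Without synchronization, $\mathbb E\Delta_0(\alpha(t))\le e^{-\nu t}\varepsilon_0$. Our first theorem shows what synchronization alone can do. It uses the squared hinge losses $\phi_i(a)=(y_i-a)_+^2/(2\gamma)$, with class labels absorbed into $x_i$. The ordinary SVM has all margins $y_i=1$. All proofs are in the Appendix.

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $n$ be sufficiently large, $n\le\kappa\le n^{1+c}$, and $1\le L\le T\le c\,\nu^{-1}\log n$. There are $x_1,\dots,x_n\in\mathbb R^2$ on which Algorithm 1 with the uniform sweep behaves as follows.*

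*(a) For suitable margins $y_i\in\{0,1\}$ and every $J$,*
$$\Pr\big[\,\|w(jT)\|\ge n^{j/10}\text{ for }j=1,\dots,J\,\big]\ge(1-n^{-c})^J .$$

*(b) For those margins, and also for the ordinary SVM, $\mathbb EP(w(jT))\to\infty$ exponentially in $j$.*

Hence no fixed choice of $k$ and $m$ guarantees convergence. The restriction on $T$ has the right order.

**Theorem 3.** *For all losses and data as in Section 2, and every schedule with $T-L\ge2\nu^{-1}\log(2+32n\kappa)$,*
$$\mathbb E\|w(jT)-w^\star\|^2\le10\,\varepsilon_0\,e^{-j\nu(T-L)/4}.$$

For $\kappa$ and $L$ in the range of Theorem 2, the shortest universally safe period is therefore $\Theta((\kappa/n)\log n)$. This is the time that the sequential guarantee needs to reduce the error by a power of $n$. In the worst case, one must nearly solve the problem between consecutive repairs.

The instability has two stages. One-sided losses convert the shock of an overwrite into a signal of fixed sign, which moves many dual variables together. The effects of these moves on $w$ are cancelled by other examples. The sweep reads the two groups at different times, which breaks the cancellation and produces a larger shock.

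The second stage can also occur for least squares. The next theorem shows that it cannot sustain growth there.

**Theorem 4.** *There are absolute constants $k_0$ and $C$ with the following property. Let $\phi_i(a)=(a-y_i)^2/(2\gamma_i)$ with $\gamma_i\ge\gamma$. For every dataset and every schedule with $T\ge k_0L$,*
$$\mathbb E\|w(jT)-w^\star\|^2\le Cn\nu^{-2}\varepsilon_0\exp\big(-\tfrac j8\min\{\nu T,1\}\big).$$

Accuracy $\epsilon$ thus takes $O\big((\nu^{-1}+T)\log(n\varepsilon_0/(\nu\epsilon))\big)$ epochs. No sparsity or spectral assumption is needed.

## 4. RANDOMIZED SYNCHRONIZATION

For general losses we modify the synchronization thread. A random read order preserves cancellations on average. A random starting time makes the window unlikely to contain much of the workers' progress. Fix any read slots $s_1,\dots,s_n\in[0,L]$, where $L\ge1$.

> **Algorithm 2: One round of randomized synchronization** (the workers run throughout)
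> 1. Wait for an exponentially distributed time $\Theta$ with mean $T$.
> 2. Draw a uniform permutation $\pi$, and read $\alpha_i$ at time $\Theta+s_{\pi(i)}$.
> 3. At time $\Theta+L$, overwrite $w$ with the vector rebuilt from these values.

The draws are independent of each other, of earlier rounds, and of the clocks.

**Theorem 5.** *There is an absolute $C$ such that the following holds when $T\ge CL^2$. Let $V_j$ be the value of $\Delta_0(\alpha)+33\|w-X\alpha\|^2$ after $j$ rounds. For all losses and data as in Section 2, any dual feasible initial $\alpha$, and any initial $w$,*
$$\tfrac14\,\mathbb E\|w_j-w^\star\|^2\le\mathbb EV_j\le\Big(1-\frac{\nu T}{4(1+\nu T)}\Big)^jV_0 .$$

With $T=CL^2$, accuracy $\epsilon$ takes $O\big((1+\kappa/n+L^2)\log(V_0/\epsilon)\big)$ epochs in expectation. This is the sequential bound whenever $L^2=O(1+\kappa/n)$. Since the initial $w$ is arbitrary, the theorem also covers recovery from any past corruption of the primal vector.

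## 5. RELATED WORK

The sequential rate is due to [12]. The closest analysis to ours is PASSCoDe [5]. It proves linear convergence with atomic writes and bounded delay, and it interprets a limiting offset as a perturbation of the objective. We borrow that interpretation in defining $F_b$. Parnell et al. [10] compare the approaches of [5] and [13] experimentally. To our knowledge, the feedback through (2) has not been analyzed before.

Inconsistent reads by workers are treated in [6, 11] and studied experimentally for adaptive Kaczmarz methods in [2]. There, a stale read determines one coordinate step. Here it replaces the state that all steps use for a whole period. Periodic recomputation also appears as residual replacement in Krylov methods [14], where the iterate is read consistently.

The comparison inequality (7) below is the continuous-time form of an argument of Nesterov [8] and Lu and Xiao [7]. Volterra equations for second moments appear in the analysis of stochastic gradient descent on least squares [9]. Theorem 4 also needs pointwise control in time, as does the recent optimal last-iterate bound for randomized Kaczmarz reported in [3]. Our estimate must hold coordinatewise under iterate-dependent forcing, and we prove it directly.

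## 6. CONCLUSIONS AND FUTURE WORK

Non-blocking synchronization can destroy the convergence of otherwise exact SDCA. It is safe after a long wait, for quadratic losses with a short window, or after randomization.

The counterexample requires very large $n$ and uses the squared hinge loss, so it does not contradict the logistic regression experiments in [13]. Our convergence theorems assume perfect workers. Extending them to continuing delays remains open, as does finding the best $k_0$ and deciding whether Algorithm 2 needs its random waiting time.

## 8. APPENDIX

### 8.1 Estimates at a Fixed Offset

By strong convexity, update (1) lowers $F_b$ by at least $(\mu+\|x_i\|^2)\delta_i^2/2$. If $\alpha^b$ minimizes $F_b$, then
$$2\Delta_b(\alpha)\ge\mu\|\alpha-\alpha^b\|^2+\|X(\alpha-\alpha^b)\|^2. \tag{3}$$
Up to a constant, $F_{b'}(u)=F_b(u)+\langle b'-b,X(u-\alpha^b)\rangle$. By (3), this inner product has absolute value at most $\Delta_b(u)+\|b'-b\|^2/2$. Applying this at $u=\alpha$ and $u=\alpha^{b'}$ gives the first inequality below, and (3) at offset zero gives the second:
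$$\Delta_{b'}(\alpha)\le2\Delta_b(\alpha)+\|b'-b\|^2,\qquad \|X\alpha+b-w^\star\|^2\le4\Delta_0(\alpha)+2\|b\|^2. \tag{4}$$

Write $\|v\|_X^2=\sum_i\|x_i\|^2v_i^2$.

**Lemma 6.** *Run the workers from a fixed state with offset $b$ and no overwrite. Let $\Phi(t)=F_b(\alpha(0))-\mathbb EF_b(\alpha(t))$. Then*
$$\mathbb E\Delta_b(\alpha(t))\le e^{-\nu t}\Delta_b(\alpha(0)). \tag{5}$$
*If $t\ge1$ and $0\le s\le t$, then*
$$\mathbb E\|\alpha(s)-\alpha(0)\|_X^2\le8t\,\Phi(t),\qquad \mathbb E\|w(s)-w(0)\|^2\le24\,\Phi(t). \tag{6}$$

*Proof.* Let $\delta$ be the vector of candidate steps (1) at the current state, and let $G$ be the sum of the decreases they would produce. Thus $F_b$ has drift $-G$. The function
$$\mathcal M(u)=\sum_i\psi_i(u_i)+\tfrac12\|w\|^2+w^TX(u-\alpha)+\tfrac12\|u-\alpha\|_X^2$$
has minimizer $\alpha+\delta$ and minimum $F_b(\alpha)-G$. Evaluate it at $u=\alpha+\nu(\alpha^b-\alpha)$. Strong convexity and $\mu(1-\nu)=\nu$ give $G\ge\nu\Delta_b(\alpha)$, which proves (5).

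For every $u$ we also have
$$F_b(\alpha)-G+\tfrac12\|u-\alpha-\delta\|_X^2\le\mathcal M(u)\le F_b(u)+\tfrac12\|u-\alpha\|_X^2 .$$
Hence $F_b(\alpha)+\frac12\|u-\alpha\|_X^2$ has drift at most $F_b(u)-F_b(\alpha)$. Integrating, and using that $F_b$ never increases, yields
$$F_b(\alpha(0))-F_b(u)\le(1+1/t)\Phi(t)+\|u-\alpha(0)\|_X^2/(2t). \tag{7}$$

Split $\alpha(s)-\alpha(0)$ into its drift and martingale parts. Its mean square is at most $2(s+1)\int_0^s\mathbb E\|\delta\|_X^2\le8t\Phi(t)$.

Inequality (7) is deterministic and holds for all $u$, so we may substitute $u=(\alpha(0)+\alpha(s))/2$. Its left side is then at least $\|w(s)-w(0)\|^2/8$, and its right side has expectation at most $3\Phi(t)$. ∎

### 8.2 Proof of Theorem 2

Let $q=\lfloor n^{1/26}\rfloor$. In this subsection, $A\lesssim B$ means $A\le q^{Cc}B$ for all large $n$, with $C$ absolute. Superscripts denote the two feature coordinates. We have $\mu\le1$ and $T,\mu^{-1},e^{\nu T}\lesssim1$.

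For the squared hinge loss, $\psi_i(a)=\mu a^2/2-y_ia$ on $a\ge0$, and (1) becomes
$$\alpha_i\leftarrow\Big(\alpha_i+\frac{y_i-\mu\alpha_i-x_i^Tw}{\mu+\|x_i\|^2}\Big)_+ . \tag{8}$$

**A positive kernel.** Put $p=\lceil5\nu T/2\rceil$, $\eta=\nu/(2p)$, and $\nu_r=\nu+r\eta$ for $0\le r\le p$. Note that $2^p\lesssim1$. Define $h(t)=0$ for $t\le0$, and otherwise
$$h(t)=\sum_{r=0}^p(-1)^r\binom pr e^{-\nu_rt}=e^{-\nu t}(1-e^{-\eta t})^p .$$
Since $\eta T\le1/5$, on $(0,T]$ we have
$$h'/h=-\nu+\frac{\nu/2}{e^{\eta t}-1}\ge\nu .$$
Also $\eta T\ge\min\{\nu T,1\}/7$, so
$$h(T/2)\ge e^{-\nu T/2}\big(\min\{\nu T,1\}/28\big)^p\gtrsim1,$$
where we use $p\le3$ when $\nu T\le1$. Let $K(s)=h(T-s)-h(T-L-s)$. Then $K(s)\ge(1-e^{-\nu})h(T-s)$, and therefore
$$K\ge0\text{ on }[0,T],\qquad K\gtrsim1\text{ on }[0,T/2]. \tag{9}$$

**The dataset.** The examples are listed in three parts.

- The *head* $H$ contains, for each $r=0,\dots,p$, a class of $q^8$ copies of $((-1)^rf_r,\xi_r)$. The positive numbers $f_r\ge\xi_r$ solve
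$$f_r^2+\xi_r^2=\mu/\nu_r-\mu,\qquad f_r\xi_r\,\nu_r/\mu=q^{-5}\binom pr .$$
 The first right side lies in $[1/3,1]$, so a solution exists with $f_r\ge1/2$ and $\xi_r\lesssim q^{-5}$.
- The *middle* consists of zero vectors, bringing the total to $n$. They affect only the read times, and we omit their coordinates from all norms.
- The *tail* contains $q^{12}$ copies each of $(1,0)$ and $(-1,0)$, called *dampers*, and $q^{13}$ copies of $(1,-1)/\sqrt2$, called *rectifiers*.

Let $U(t)=2^{-1/2}\sum_{i\text{ rectifier}}\alpha_i(t)$. The dual constraints force $U\ge0$.

**Lemma 7.** *Let $y\ge0$, and measure time from the start of a period. Suppose that at time zero*
$$\|\alpha\|,\|y\|,\|w\|,\|b\|\le2R,\qquad \|\alpha_H\|,\|y_H\|,|b^{(2)}|\le2q^{-2}R. \tag{10}$$
*Then $\|\alpha(T)\|,\|X\alpha(T)\|\lesssim R$ surely, and*
$$\mathbb E|w^{(2)}(T)|\lesssim R,\qquad \mathbb E\Big|w^{(1)}(T)+q^3\int_0^TK(s)U(s)\,ds\Big|\lesssim q^2R .$$

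*Proof.* Up to a constant, $F_b=\frac12\|w\|^2+\frac1{2\mu}\|\mu\alpha-y\|^2$. This nonnegative quantity starts at $\lesssim R^2$ and never increases. Hence $\|w\|,\|\alpha\|,\|X\alpha\|\lesssim R$ until the overwrite, and the squares of all executed steps sum to $\lesssim R^2$.

*Step 1: the vector seen by the head.* For a damper pointing against $w^{(1)}$, (8) gives $|w^{(1)}|\le2|\delta_i|+\alpha_i$, where $\delta_i$ is its candidate step. Square this and sum over those $q^{12}$ dampers. The quantity $\mathbb E\int_0^T\|\delta\|^2dt$ equals the expected sum of squared executed steps, so
$$\mathbb E\int_0^T|w^{(1)}|\,dt\lesssim q^{-6}R. \tag{11}$$
By Cauchy–Schwarz,
$$|w^{(2)}+U|=\Big|b^{(2)}+\sum_{i\in H}x_i^{(2)}\alpha_i\Big|\lesssim q^{-1}R. \tag{12}$$
In particular, $U\lesssim R$.

*Step 2: the response of the head.* For $i$ in class $r$, set $\tilde\alpha_i(0)=0$, and at each ring of clock $i$ set
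$$\tilde\alpha_i\leftarrow(1-\nu_r)\tilde\alpha_i+(\nu_r/\mu)\xi_rU .$$
This value is nonnegative, and $(\cdot)_+$ is 1-Lipschitz. Comparing with (8), each ring increases $|\alpha_i-\tilde\alpha_i|$ by at most
$$(\nu_r/\mu)\big(y_i+|w^{(1)}|+\xi_r|w^{(2)}+U|\big).$$
Summing over rings and using (10)–(12),
$$\mathbb E\sum_{i\in H}\sup_{t\le T}|\alpha_i-\tilde\alpha_i|\lesssim q^4\cdot q^{-2}R+q^8\cdot q^{-6}R\lesssim q^2R. \tag{13}$$
The drift of $\tilde\alpha_i$ is $-\nu_r\tilde\alpha_i+(\nu_r/\mu)\xi_rU$. Its jumps are $\lesssim q^{-5}R$, and the martingales of different clocks are orthogonal. Variation of constants and the choice of $f_r\xi_r$ give
$$\sum_{i\in H}x_i^{(1)}\tilde\alpha_i(t)=q^3\int_0^th(t-s)U(s)\,ds+Z(t),\qquad\mathbb EZ(t)^2\lesssim q^{-2}R^2. \tag{14}$$

*Step 3: the overwrite.* We have
$$w(T)=X\alpha(T)+\sum_i(\alpha_i(t_i)-\alpha_i(T))x_i,$$
where $t_i$ are the read times. The tail is read during the last $\lesssim q^{-13}$ epochs, in which it receives $\lesssim1$ updates in expectation. By Cauchy–Schwarz, its contribution to the sum has expected norm $\lesssim R$. For the same reason, replacing every head read time by $T-L$ costs $\lesssim R$.

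The head contributes $\lesssim q^{-1}R$ to the second coordinate. For the first coordinate, apply (13) and (14) at times $T-L$ and $T$. ∎

**Amplification.** Call a state *$R$-charged* if
$$w^{(1)}=-R,\qquad \|y\|\le2R,\qquad \|\alpha\|,\ \|X\alpha\|,\ |w^{(2)}|,\ \|y_H\|\le q^{-2}R .$$
Such a state satisfies (10). Start a period from it. With probability $1-O(1/q)$, the first nonzero example to ring is a rectifier and rings before time $1/4$. By (8), its variable becomes at least $R/3$. With probability at least $1-q^{-1/10}$, it keeps that value for $q^{-1/10}$ epochs. On these events,
$$\int_0^{T/2}U(s)\,ds\ge q^{-1/5}R. \tag{15}$$

Choose $c<1/260$ so small that the factors hidden in (9) and Lemma 7 are at most $q^{1/20}$. Since $K,U\ge0$, (15) gives $q^3\int_0^TKU\ge q^{2.75}R$. By Markov's inequality, except with probability $2q^{-0.45}$, the error in the first coordinate is at most $q^{2.5}R$ and $|w^{(2)}(T)|\le q^{0.5}R$.

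Thus, with probability at least $1-2q^{-1/10}\ge1-n^{-c}$, the next state is $R'$-charged for some
$$R'\ge q^{2.7}R\ge n^{1/10}R .$$

**Starting the process.** For (a), give margin 1 to $\lceil q^{1/10}\rceil$ rectifiers and margin 0 to all other examples. The zero state satisfies (10) with $R=q^{1/20}$. Nothing moves until one of these rectifiers rings, which happens before time $1/4$ except with probability at most $\exp(-q^{1/10}/4)$. Its variable then becomes at least $1/2$. Holding this value for $q^{-1/10}$ epochs again gives (15), so amplification applies to the first period too. Induction proves (a). For these margins, (b) follows from $P(w)\ge\lambda\|w\|^2/2$.

For the ordinary SVM, it suffices to reach a charged state with positive probability. Consider the following event in the first period. All rings occur after the head is read and before the tail is read. They alternate $q^8$ times between an unvisited damper $(-1,0)$ and an unvisited example of class 0.

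By (8) and induction, every step is at most 2, so $0\le\xi_0w^{(2)}\lesssim q^{-2}$. Each damper takes $w^{(1)}$ from $[-1,1]$ into $[-1,0]$. Each head example then steps by at least $1/3$ and leaves $w^{(1)}$ in $[-1,1]$. The total damper mass $R$ is therefore at least $q^8/6-1$, and the overwrite produces $w=(-R,0)$. Finally,
$$\|\alpha\|,\|y_H\|\lesssim q^4,\qquad \|X\alpha\|\lesssim q^3,\qquad \|y\|\lesssim q^{6.5},$$
so this state is $R$-charged. ∎

### 8.3 Proof of Theorem 3

Let $a_j=\mathbb E\Delta_{b_j}(\alpha(jT))$ and $\rho=e^{-\nu(T-L)}$. Let $\Delta^-$ be the value of $\Delta_{b_j}$ at time $(j+1)T-L$. By (5), $\mathbb E\Delta^-\le\rho a_j$.

Throughout the window, (3) keeps every $\alpha_i$ within $\sqrt{2\Delta^-/\mu}$ of $\alpha_i^{b_j}$. Hence (2) gives $\mathbb E\|b_{j+1}\|^2\le8n\kappa\rho a_j$. With $a_{-1}=0$, (4) yields
$$a_{j+1}\le(2+32n\kappa)\rho\max\{a_j,a_{j-1}\}\le\rho^{1/2}\max\{a_j,a_{j-1}\}.$$
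By induction, $a_j\le\rho^{j/4}\varepsilon_0$ and $\mathbb E\|b_j\|^2\le\rho^{j/4}\varepsilon_0/4$. The theorem follows because (4) gives $\mathbb E\|w(jT)-w^\star\|^2\le8a_j+6\,\mathbb E\|b_j\|^2$. ∎

### 8.4 Proof of Theorem 4

Here $\lesssim$ hides only absolute constants, and we assume $T\ge4L$. We control the discarded updates one direction at a time, through the norm
$$\|Z\|_*=\sup_{\|v\|=1}\big(\mathbb E(v^TZ)^2\big)^{1/2}.$$

**Normalization.** Put
$$h_i=\lambda n\gamma_i+\|x_i\|^2,\qquad z_i=\sqrt{h_i}\,(\alpha_i-\alpha_i^\star),\qquad \zeta_{j,i}=z_i(t_{j,i})-z_i(jT),$$
where $\alpha^\star$ is the dual optimum and $\zeta_0=0$. Let $Y$ have columns $x_i/\sqrt{h_i}$, and set
$$Q=Y^TY,\qquad\Gamma=\operatorname{diag}(\lambda n\gamma_i/h_i),\qquad A=\Gamma+Q .$$
Then $A_{ii}=1$ and $\nu I\preceq\Gamma\preceq I$.

During $[jT,(j+1)T)$ we have $w-w^\star=Y(z+\zeta_j)$, and an update subtracts $g_i$ from $z_i$, where $g=Az+Q\zeta_j$. Thus $dz=-g\,dt-dM$, where the $M_i$ are orthogonal martingales with $d\langle M_i\rangle=g_i^2dt$. Write $E(r)=e^{-rA}\mathbf 1_{r\ge0}$. Variation of constants gives
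$$g(t)=\bar g(t)-\int_0^tAE(t-s)\,dM(s), \tag{16}$$
$$\bar g(t)=AE(t)z(0)+\sum_{j\ge1}\big[E(t-jT)-E(t-jT-T)\big]Q\zeta_j .$$

Let $\beta=\min\{\nu,1/T\}/16$ and $S=I+T\Gamma$. Fix $J\ge0$, and put
$$T'=(J+1)T,\qquad D=\|z(0)\|+\max_{j\le J}e^{\beta jT}\|S^{1/2}\zeta_j\|_* .$$
We will prove
$$e^{\beta T'}\|S^{1/2}\zeta_{J+1}\|_*\lesssim\sqrt{L/T}\;D. \tag{17}$$
All moments below are finite, since monotonicity of $F_b$ bounds the iterates over any finite number of periods.

**Step 1: the forcing term.** Let $t<T'$ and $\tau=t\bmod T$, and let $\mathbf e_i$ be the coordinate vectors. We claim that
$$e^{2\beta t}\,\mathbb E\bar g_i(t)^2\lesssim D^2\big(\|Ae^{-\tau A}\mathbf e_i\|^2+T^{-2}\big), \tag{18}$$
$$e^{\beta t}\|S^{1/2}\bar g(t)\|_*\lesssim D/T\qquad\text{if }\tau\ge T/2. \tag{19}$$

Let $B=A+(A/T)^{1/2}$ and $\hat S=I+TA\succeq S$. From $Q=A-\Gamma$ and $\Gamma S^{-1}\Gamma\preceq A/T$ we get $\|S^{-1/2}Qv\|\le2\|Bv\|$. Hence, for deterministic $v$ and $j\le J$,
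$$\big(\mathbb E(v^TQ\zeta_j)^2\big)^{1/2}\le2De^{-\beta jT}\|Bv\|.$$
For $r=t-jT\ge2T$, the spectral theorem gives
$$e^{\beta r}\big\|B[E(r)-E(r-T)]\hat S^{1/2}\big\|\le\frac1T\sup_{x>0}\,(x+\sqrt x)\sqrt{1+x}\;xe^{-xr/(4T)}\lesssim\frac1T\Big(\frac Tr\Big)^{3/2}.$$
These bounds sum over $j$ to $\lesssim1/T$, which suffices for both claims.

The terms with $r<2T$ involve at most three vectors $E(r')Q\zeta_j$, each with $r'\ge\tau$, and their weights satisfy $e^{\beta r}\le2$. For (18), use
$$\|BE(r')\mathbf e_i\|\lesssim\|Ae^{-\tau A}\mathbf e_i\|+1/T .$$
For (19), use $\|BE(r')\hat S^{1/2}\|\lesssim1/T$ when $r'\ge T/2$. The initial term obeys the same bounds, since $e^{\beta t}\|AE(t)v\|\le2\|AE(\tau)v\|$.

**Step 2: the noise in each coordinate.** Let $\omega_i(t)=e^{2\beta t}\mathbb Eg_i(t)^2$ on $[0,T')$, and let it be zero elsewhere. By (16) and $(x+y)^2\le5x^2+\frac54y^2$,
$$\omega_i(t)\le5e^{2\beta t}\mathbb E\bar g_i(t)^2+\frac54\sum_l\int_0^\infty\big(Ae^{-r(A-\beta I)}\big)_{il}^2\,\omega_l(t-r)\,dr. \tag{20}$$
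For each $i$, the total mass of the squared kernel is $\frac12\big(A^2(A-\beta I)^{-1}\big)_{ii}\le\frac8{15}$. Define
$$W_1=\sup_{i,s}\int_s^{s+T}\omega_i(t)\,dt,\qquad W_2=\sup_{i,t}\,(t\bmod T)^2\,\omega_i(t).$$
Since $\int_0^\infty\|Ae^{-\tau A}\mathbf e_i\|^2d\tau=1/2$ and $T\ge1$, integrating (20) gives $W_1\le O(D^2)+\frac23W_1$. Thus $W_1\lesssim D^2$.

Next, suppose that $0<u\le T$ and that a vector function $\varphi$ vanishes at infinity, with $\|\varphi'(r)\|\lesssim r^{-2}$ for $r\ge u$. For $u'\ge u$, Minkowski's inequality gives
$$\sum_l\sup_{r\ge u'}\varphi_l(r)^2\le\Big(\int_{u'}^\infty\|\varphi'(r)\|\,dr\Big)^2\lesssim u'^{-2}.$$
Cutting $[u,\infty)$ into intervals of length $T$, we obtain
$$\sum_l\int_u^\infty\varphi_l(r)^2\,\omega_l(t-r)\,dr\lesssim W_1/u^2. \tag{21}$$

Split the integral in (20) at $r=\tau/10$. Below this point, $\omega_l(t-r)\le W_2/(0.9\tau)^2$. Above it, apply (21) to $\varphi(r)=Ae^{-r(A-\beta I)}\mathbf e_i$. Together with (18), this gives
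$$W_2\le O(D^2)+\tfrac23\cdot\tfrac{100}{81}\,W_2,$$
so $W_2\lesssim D^2$.

**Step 3: the discarded updates.** Let $t_0=T'-T/2$ and $t_i=t_{J+1,i}$. For $t\ge t_0$, define
$$z^{\rm new}(t)=-\int_{t_0}^tE(t-s)\,dM(s),\qquad g^{\rm old}(t)=\bar g(t)-\int_0^{t_0}AE(t-s)\,dM(s).$$
Then $dz=-g^{\rm old}dt+dz^{\rm new}$, so
$$\zeta_{J+1,i}=\int_{t_i}^{T'}g_i^{\rm old}(t)\,dt+\big(z_i^{\rm new}(t_i)-z_i^{\rm new}(T')\big). \tag{22}$$

In the window, $t-t_0\ge T/4$. For a unit vector $v$, the function $\varphi(r)=Ae^{-r(A-\beta I)}S^{1/2}v$ satisfies the hypothesis of (21) with $u=T/4$, because $S\preceq\hat S$. Together with (19), this gives $e^{\beta t}\|S^{1/2}g^{\rm old}(t)\|_*\lesssim D/T$. The projections $\operatorname{diag}(\mathbf 1_{t_i<t})$ are deterministic and commute with $S$. The first term of (22) therefore contributes $\lesssim DL/T$ to (17).

The inner product of the second term with a fixed vector $v$ is $-\int_{t_0}^{T'}\chi(s)^TdM(s)$, where
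$$\chi(s)=\sum_iv_i\big[E(t_i-s)-E(T'-s)\big]\mathbf e_i .$$
The Fourier transform of $\chi$ is
$$(A+\mathrm i\theta I)^{-1}\sum_iv_i\big(e^{\mathrm i\theta t_i}-e^{\mathrm i\theta T'}\big)\mathbf e_i,$$
whose norm is at most $\min\{L,2/|\theta|\}\|v\|$. By Plancherel's theorem, $\int\|\chi\|^2\le(4/\pi)L\|v\|^2$.

On $[t_0,T')$, Step 2 gives $\mathbb Eg_l^2\lesssim e^{-2\beta T'}D^2/T^2$ for every $l$. Since $\|S\|\le2T$, the second term of (22) contributes $\lesssim D\sqrt{L/T}$. This proves (17).

**Conclusion.** Choose $k_0$ so that the left side of (17) is at most $D/2$. By induction, $D\le2\|z(0)\|$ for all $J$. With $g^-$ the value of $g$ just before time $jT$,
$$w(jT)-w^\star=YA^{-1}(g^-+\Gamma\zeta_{j-1})+Y(\zeta_j-\zeta_{j-1}).$$
Step 2 gives $\mathbb E\|g^-\|^2\lesssim nD^2e^{-2\beta jT}$. We also have $\|YA^{-1}\|^2\le1/\nu$, and both $\mathbb E\|\zeta\|^2$ and $\mathbb E\|Y\zeta\|^2$ are at most $n\|\zeta\|_*^2$. Hence
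$$\mathbb E\|w(jT)-w^\star\|^2\lesssim(n/\nu)\|z(0)\|^2e^{-2\beta jT}.$$
The theorem follows from $\nu\|z(0)\|^2\le z(0)^TAz(0)=2\varepsilon_0$. ∎

### 8.5 Proof of Theorem 5

Condition on the state $(\alpha,b)$ at the start of a round, and let $(\alpha',b')$ be the state at its end. With $\Phi$ as in Lemma 6, the expected decreases of $F_b$ over the round and over its window are
$$\bar\Phi=\mathbb E\Phi(\Theta+L),\qquad\Phi_{\rm win}=\mathbb E[\Phi(\Theta+L)-\Phi(\Theta)].$$
Memorylessness gives $\Pr[s-L\le\Theta<s]\le(L/T)\Pr[\Theta\ge s-L]$. Integrating against $d\Phi(s)\ge0$ yields $\Phi_{\rm win}\le(L/T)\bar\Phi$.

Condition further on $\Theta$ and the workers' path, which are independent of $\pi$. Measure time from the start of the window. Then
$$b'=\sum_ic_{i,\pi(i)},\qquad c_{i,r}=(\alpha_i(s_r)-\alpha_i(L))x_i .$$
The conditional mean of $b'$ is $\frac1n\sum_rX(\alpha(s_r)-\alpha(L))$.

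By Hoeffding's variance formula [4], applied to each feature coordinate, its total variance is $\frac1{n-1}\sum_{i,r}\|\tilde c_{i,r}\|^2$. Here $\tilde c$ is the orthogonal projection of $c$ onto arrays with zero row and column sums. The variance is therefore at most $\frac2n\sum_r\|\alpha(s_r)-\alpha(L)\|_X^2$. Applying (6) from the start of the window, with $t=L$, gives
$$\mathbb E\|b'\|^2\le(96+64L)\,\Phi_{\rm win}\le160\,(L^2/T)\,\bar\Phi .$$
Choose $C$ so that $33\,\mathbb E\|b'\|^2\le\bar\Phi/4$.

Next,
$$F_0(\alpha')-F_0(\alpha)=F_b(\alpha')-F_b(\alpha)-b^TX(\alpha'-\alpha).$$
Conditioning on $\Theta$ and using (6) gives $\mathbb E\|X(\alpha'-\alpha)\|^2\le24\bar\Phi$. Thus
$$\mathbb E\Delta_0(\alpha')\le\Delta_0(\alpha)-\bar\Phi+\|b\|\sqrt{24\bar\Phi}\le\Delta_0(\alpha)-\tfrac34\bar\Phi+24\|b\|^2 .$$

Let $\sigma=\mathbb E(1-e^{-\nu\Theta})=\nu T/(1+\nu T)$. By (5) and (4),
$$\bar\Phi\ge\sigma\Delta_b(\alpha)\ge\tfrac\sigma2\big(\Delta_0(\alpha)-\|b\|^2\big).$$
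Combining these bounds,
$$\mathbb E\big[\Delta_0(\alpha')+33\|b'\|^2\big]\le\big(1-\tfrac\sigma4\big)\Delta_0(\alpha)+\tfrac{97}4\|b\|^2\le\big(1-\tfrac\sigma4\big)\big(\Delta_0(\alpha)+33\|b\|^2\big).$$
Iterating proves the bound on $\mathbb EV_j$, and (4) gives $\|w_j-w^\star\|^2\le4V_j$. ∎
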